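\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{defi}{Definition}[section]
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[defi]{Remark}
\newtheorem{assumption}[defi]{Assumption}
\newtheorem{ex}[defi]{Example}
\newtheorem{alg}[defi]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\title{Successive rectification and the $2^n$ stabilizability threshold for Gaussian switched linear systems with $n-o(n)$ inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

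\begin{document}
\maketitle

\begin{abstract}
We ask how many subsystems a typical switched linear system can have before stabilization under arbitrary switching becomes impossible. We consider $N$ independent Gaussian subsystems of order $n$ with $n-k$ inputs each, where $n\to\infty$ and $1\le k=o(n)$. With probability tending to one, a mode-dependent linear dynamic feedback stabilizes the system if $N\le(2-\varepsilon)^n$, and no causal controller does if $N\ge(2+\varepsilon)^n$. Below the threshold we find the limit of the optimal decay rate explicitly. Static linear feedback reaches the threshold if $k=1$, and it handles $(\sqrt2-\varepsilon)^n$ subsystems for every $k=o(n)$. In contrast, linear designs with a common quadratic Lyapunov function, which include feedback rectification, handle only $O(n^2/k^2)$ subsystems. Our controller assigns common eigenvectors only to the subsystems that were active recently.
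\end{abstract}

\section{Introduction}
A switched linear system follows, at each time, one of finitely many linear time-invariant subsystems, also called modes. When the switching is imposed from outside, a controller has to work for every switching signal. Stabilizing each subsystem separately does not achieve this \cite{Lib03,SWM07}.

A constructive remedy is to give the closed-loop subsystems a common eigenstructure. Haimovich and Braslavsky \cite{HB13,Hai16} make them simultaneously triangular. Honecker, Gernandt, Wulff, Trunk and Reger \cite{HGW23} use Moore's description of assignable eigenvectors \cite{Moo76} to make two subsystems simultaneously diagonal, which they call feedback rectification; see \cite{SGHW26} for more subsystems. These methods are limited by a dimension count. For a generic subsystem with $n$ states and $n-k$ inputs, the eigenvectors assignable to a given eigenvalue form a subspace of codimension $k$. For $N$ generic subsystems, these subspaces meet nontrivially only if $Nk<n$. Accordingly, \cite{HGW23} ends by cautioning that its conditions may be very restrictive when there are many subsystems.

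Is this a limitation of the method, or of feedback itself? Examples show that common quadratic Lyapunov functions \cite{DM99} and static linear feedback \cite{BMS07} can be conservative. Exact tests use polyhedral Lyapunov functions \cite{BMM09} or, in discrete time, an infinite hierarchy of matrix inequalities \cite{ADG25}. Some closely related stability questions are undecidable \cite{SLL27}. None of these results says how many subsystems can typically be stabilized, or how fast.

We answer both questions for independent Gaussian subsystems with $1\le k=o(n)$. This is the regime to which the count $Nk<n$ leads when $N\to\infty$. Only the matrices are random; the switching is worst-case. As $n\to\infty$, the following statements hold with probability tending to one.
\begin{itemize}
\item The system is stabilizable by linear dynamic feedback if $N\le(2-\varepsilon)^n$. It is not stabilizable by any causal controller if $N\ge(2+\varepsilon)^n$.
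\item If the entries have variance $1/n$ and
\[
\tfrac1n\log N\to\log(1+\beta)-\tfrac12\beta(1-\beta),\qquad 0<\beta<1,
\]
then the optimal decay rate is $(1-\beta)\sqrt{1+1/\beta}+o(1)$.
\item No linear feedback yields a common quadratic Lyapunov function once $N$ exceeds a constant times $(n/k)^2$.
\end{itemize}
For $k=1$, for instance, the dimension count allows $n-1$ subsystems and quadratic designs allow $O(n^2)$, while the true limit is $2^{n+o(n)}$. In this case the limit is reached by static linear feedback. We are not aware of an earlier sharp threshold for stabilizing random subsystems under arbitrary switching.

The idea is to rectify only a few subsystems at a time. Whenever a new mode appears, the controller moves the state to a common assignable eigenvector of the modes seen so far. Returning to one of these modes then does no harm, so the switching signal must keep introducing new modes. These are independent of the earlier ones, and after a bounded number of them the state has contracted and the list can be erased. Controllers indexed by a tree of mode histories with a reset occur in discrete time in \cite{ADG25}. Realizing a nonquadratic Lyapunov function by a linear compensator of larger order is an idea of \cite{BMM09}. The new ingredient is the use of common eigenvectors to remove repeated modes from the histories.

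Section~\ref{sec:prelim} states the problem. Section~\ref{sec:succ} is deterministic: it gives the design in Theorem~\ref{thm:design} and an obstruction for all controllers in Proposition~\ref{prop:obstruction}. Section~\ref{sec:threshold} shows that the two match and concludes with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:static} constructs static feedback for $k\ge1$. Section~\ref{sec:note} treats quadratic Lyapunov functions and systems with few inputs.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $B^+$ for the pseudoinverse. Logarithms are natural. \emph{With high probability} (w.h.p.) means on an event whose probability tends to one as $n\to\infty$.

\section{Preliminaries and problem definition}\label{sec:prelim}
\subsection{Problem definition}
Let $A_q\in\R^{n\times n}$ and $B_q\in\R^{n\times(n-k)}$ with $\rk B_q=n-k$, where $q\in\mathcal I=\{1,\dots,N\}$ and $1\le k\le n-1$. We study
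\begin{equation}\label{eq:sys}
\dot x=A_{s(t)}x+B_{s(t)}u,\qquad x(0)=x_0.
\end{equation}
A switching signal $s:[0,\infty)\to\mathcal I$ is right-continuous and has finitely many jumps on bounded intervals.

\begin{defi}
A \emph{causal controller} assigns to each $x_0$ and $s$ a locally integrable input $u$ such that, for every $t$, the restriction of $u$ to $[0,t)$ depends only on $x_0$ and the restriction of $s$ to $[0,t)$. It \emph{attains the rate} $\alpha\in\R$ with \emph{overshoot} $C$ if
\[
|x(t)|\le Ce^{-\alpha t}|x_0|\qquad\text{for all $x_0$, all $s$ and all $t\ge0$.}
\]
The supremum of the attainable rates is denoted by $\alpha^*$. The system is \emph{stabilizable} if $\alpha^*>0$.
\end{defi}

This class contains nonlinear and time-varying controllers that know the active mode and the entire past. Our positive results use only \emph{linear feedback},
\begin{equation}\label{eq:lin}
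\dot\xi=K_{s(t)}\xi+K'_{s(t)}x,\qquad u=F_{s(t)}x+F'_{s(t)}\xi,\qquad \xi(0)=0.
\end{equation}
We call it \emph{static} if $\xi$ is absent. In all our constructions the full state $(x,\xi)$ decays at the stated rate for every $\xi(0)$.

From Section~\ref{sec:threshold} on we work with the following model.
\begin{assumption}\label{ass}
All entries of $A_1,B_1,\dots,A_N,B_N$ are independent normal variables with mean $0$ and variance $1/n$. The numbers $k$ and $N$ may depend on $n$.
\end{assumption}
The variance only fixes the units of time and input. The problem is to determine the sign and size of $\alpha^*$.

\subsection{Preliminary results}
Let $E_q\in\R^{k\times n}$ have orthonormal rows and $\ker E_q=\im B_q$. For a given rate $\alpha$ put
\[
\cN_q=\{x:(A_q+\alpha I)x\in\im B_q\}=\ker E_q(A_q+\alpha I).
\]
This is the space of eigenvectors assignable to the eigenvalue $-\alpha$ \cite{Moo76}, written $\im N_q(-\alpha)$ in \cite{HGW23}.

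We call a matrix \emph{Gaussian} if its entries are distributed as in Assumption~\ref{ass}. Under that assumption we take the rows of $E_q$ to be a uniformly random orthonormal basis of $\ker B_q^\top$. Then $E_q$ is uniformly distributed and independent of $A_q$, and $E_qA_q$ is Gaussian conditionally on $E_q$. We use four standard facts, see \cite{Mui82} for (P1) and (P2), \cite{DS01} for (P3), and \cite{Ver18} for (P4).
\begin{itemize}
\item[(P1)] The squared distance from a unit vector of $\R^d$ to a uniformly distributed subspace of codimension $k$ has the law $\mathrm{Beta}(\frac k2,\frac{d-k}2)$.
\item[(P2)] If $G\in\R^{k\times l}$ is Gaussian, $l\ge k$, and $b\ne0$ is fixed, then $n|b|^2/|G^+b|^2$ has the law $\chi^2_{l-k+1}$.
\item[(P3)] For such $G$ and $t>0$, the largest singular value exceeds $(\sqrt l+\sqrt k)/\sqrt n+t$ with probability at most $e^{-nt^2/2}$. The same bound holds for the probability that the $k$-th singular value is below $(\sqrt l-\sqrt k)/\sqrt n-t$.
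\item[(P4)] For $0<\delta<1$ the unit sphere of $\R^d$ has a $\delta$-net with at most $(1+2/\delta)^d$ points. Every linear map $T$ satisfies $\|T\|\le(1-\delta)^{-1}\max|Tx|$ over the net. If $T$ is symmetric and $\delta=1/4$, then $\|T\|\le2\max|x^\top Tx|$.
\end{itemize}

\section{Successively rectifiable families of subsystems}\label{sec:succ}
In this section the matrices are arbitrary. Fix $\alpha\in\R$ and an integer $1\le L\le N$. A \emph{word} is a tuple $w$ of \emph{distinct} modes, of length $|w|\le L$. For $q\notin w$ we write $wq$ for $w$ with $q$ appended. Set $\cN_w=\bigcap_{q\in w}\cN_q$ and $\cN_\emptyset=\R^n$. Suppose that
\begin{equation}\label{eq:trans}
\cN_w\subseteq\cN_{wq}+\im B_q\qquad\text{whenever $|w|<L$ and $q\notin w$.}
\end{equation}
For $x\in\cN_w$ let $\Pi_{w,q}x$ be the point of least Euclidean norm in $(x+\im B_q)\cap\cN_{wq}$. This set is a coset of $\im B_q\cap\cN_{wq}$ that depends linearly on $x$, so $\Pi_{w,q}$ is linear. Define
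\[
T_\emptyset=I,\qquad T_{wq}=\Pi_{w,q}T_w,\qquad
\theta=\max_{|w|=L}\|T_w\|,\qquad D=\max_{|w|\le L}\|T_w\|.
\]

\begin{defi}
The subsystems are \emph{successively rectifiable} at rate $\alpha$ with depth $L$ if \eqref{eq:trans} holds and $\theta<1$.
\end{defi}

The maps $\Pi_{w,q}$ describe instantaneous jumps. With finite gain, the mode may change before a jump is complete. We therefore split the state into parts, one for each history, and let these parts flow into one another. A related passage from discrete to continuous time, also using a sum of norms, appears in \cite[Lemma~3.2]{SLL27}.

\begin{lemma}\label{lem:real}
Let $\cW$ be a finite set with a distinguished element $\emptyset$. For $w\in\cW$ let $X_w\subseteq\R^n$ be a subspace with a norm $\|\cdot\|_w\ge|\cdot|$, where $X_\emptyset=\R^n$ and $\|\cdot\|_\emptyset\le C|\cdot|$. Suppose that for all $w\in\cW$ and $q\in\mathcal I$ there are $w^q\in\cW$ and a linear map $J_{w,q}:X_w\to X_{w^q}\cap\cN_q$ with
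\begin{equation}\label{eq:jump}
x-J_{w,q}x\in\im B_q,\qquad \|J_{w,q}x\|_{w^q}+|x-J_{w,q}x|\le\|x\|_w
\end{equation}
for all $x\in X_w$. Then a linear feedback with state space $\bigoplus_{w\ne\emptyset}X_w$ attains the rate $\alpha$ with overshoot $C$.
\end{lemma}
\begin{proof}
Choose $\gamma\ge C\max_q\|A_q+\alpha I\|$. The controller has states $\xi_w\in X_w$ for $w\neq\emptyset$, and we put $\xi_\emptyset=x-\sum_{w\ne\emptyset}\xi_w$. While mode $q$ is active, let $d=\sum_{w\in\cW}(\xi_w-J_{w,q}\xi_w)$ and apply
\begin{subequations}\label{eq:controller}
\begin{align}
u&=-B_q^+\big(\gamma d+(A_q+\alpha I)(x-d)\big),\label{eq:u}\\
\dot\xi_w&=-(\alpha+\gamma)\xi_w+\gamma\sum_{v:\,v^q=w}J_{v,q}\xi_v,\qquad w\ne\emptyset.\label{eq:xi}
\end{align}
\end{subequations}
Since $d\in\im B_q$ and $x-d\in\cN_q$, the bracket in \eqref{eq:u} lies in $\im B_q$. Hence
\[
\dot x=-\alpha x-\gamma d+(A_q+\alpha I)d.
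\]
The right-hand sides of \eqref{eq:xi}, summed over all $w\in\cW$, give $-\alpha x-\gamma d$. Thus $\xi_\emptyset$ also satisfies \eqref{eq:xi}, with the additional term $(A_q+\alpha I)d$.

Let $V(\xi)=\sum_{w\in\cW}\|\xi_w\|_w$. For small $h>0$, the triangle inequality and \eqref{eq:jump} give
\begin{align*}
V(\xi+h\dot\xi)&\le\big(1-h(\alpha+\gamma)\big)V(\xi)+h\gamma\sum_w\|J_{w,q}\xi_w\|_{w^q}+h\gamma|d|\\
&\le(1-h\alpha)V(\xi).
\end{align*}
Therefore $V(\xi(t))\le e^{-\alpha t}V(\xi(0))$ for every switching signal. Finally, $|x|\le V(\xi)$, and $V(\xi(0))\le C|x_0|$ when the controller starts at zero.
\end{proof}

\begin{cor}\label{cor:static}
Let $J_q:\R^n\to\cN_q$ be linear maps with $\im(I-J_q)\subseteq\im B_q$. Suppose there is $C'$ such that every sequence $x_j=J_{q_j}x_{j-1}$, $q_j\in\mathcal I$, satisfies $\sum_j|x_j-x_{j-1}|\le C'|x_0|$. Then for all large $\gamma$ the static feedback
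\begin{equation}\label{eq:F}
F_q=-B_q^+\big(\gamma(I-J_q)+(A_q+\alpha I)J_q\big)
\end{equation}
attains the rate $\alpha$.
\end{cor}
\begin{proof}
Let $\|x_0\|_\emptyset$ be the supremum of $|x_l|+\sum_{j=1}^l|x_j-x_{j-1}|$ over all such sequences and all $l\ge0$. This is a norm between $|\cdot|$ and $(1+2C')|\cdot|$, and it satisfies \eqref{eq:jump}. Apply Lemma~\ref{lem:real} with $\cW=\{\emptyset\}$.
\end{proof}

\begin{theorem}\label{thm:design}
Let the subsystems be successively rectifiable at rate $\alpha$ with depth $L$.
\begin{itemize}
\item[\rm(a)] A linear feedback of order at most $nLN^{L-1}$ attains the rate $\alpha$ with overshoot $C=2LD/(1-\theta)$.
\item[\rm(b)] If $k=1$, then a static linear feedback attains the rate $\alpha$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $\cW$ consist of the words of length less than $L$, and let $X_w=\cN_w$. If $q\in w$, take $w^q=w$ and $J_{w,q}=I$. This is allowed because $\cN_w\subseteq\cN_q$. If $q\notin w$, take $J_{w,q}=\Pi_{w,q}$, with $w^q=wq$ if $|wq|<L$ and $w^q=\emptyset$ if $|wq|=L$.

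Put $\|x\|_w=C|x|$ if $w=\emptyset$ or $|w|=L$. For $0<|w|<L$ define, by backward induction,
\begin{equation}\label{eq:norms}
\|x\|_w=\max_{q\notin w}\big(\|\Pi_{w,q}x\|_{wq}+|x-\Pi_{w,q}x|\big).
\end{equation}
Since $C\ge1$, these are norms that dominate $|\cdot|$. They satisfy \eqref{eq:jump} for $w\ne\emptyset$ by construction. For $w=\emptyset$, unfolding the recursion shows that the right-hand side of \eqref{eq:norms} equals
\[
\max_{|v|=L}\Big(C|T_vx|+\sum_{j=1}^L|T_{v_j}x-T_{v_{j-1}}x|\Big)\le(C\theta+2LD)|x|=C|x|,
\]
where $v_j$ is the prefix of $v$ of length $j$. So Lemma~\ref{lem:real} applies.

(b) With the norms from (a), define
\[
V(x)=\tfrac12|x|+\min\Big\{\sum_{w\in\cW}\|\xi_w\|_w:\ \xi_w\in X_w,\ \sum_{w\in\cW}\xi_w=x\Big\}.
\]
This is a strictly convex norm. Given $x$ and $q$, take a minimizing decomposition and put $x^+=\sum_wJ_{w,q}\xi_w$. By \eqref{eq:jump},
\[
x^+\in\cN_q,\qquad E_qx^+=E_qx,\qquad V(x^+)+\tfrac12|x-x^+|\le V(x).
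\]
Hence the unique minimizer $z_q$ of $V$ on the hyperplane $\{z:E_qz=1\}$ satisfies $z_q=z_q^+\in\cN_q$.

Let $J_q=z_qE_q$. Then $\im(I-J_q)=\im B_q$, and $V(J_qx)<V(x)$ unless $J_qx=x$. There are only finitely many lines $\R z_r$. So there is $c>0$ such that $V(J_qx)+c|x-J_qx|\le V(x)$ for all $q$ and all $x$ on these lines. Every sequence $x_j=J_{q_j}x_{j-1}$ lies on these lines from $x_1$ on. Its length is therefore at most $|x_1-x_0|+V(x_1)/c$, and Corollary~\ref{cor:static} applies.
\end{proof}

Part (a) requires no search for a Lyapunov function.
\begin{alg}
Given $\alpha$ and $L$, proceed as follows.
\begin{itemize}
\setlength{\itemindent}{2em}
\item[\bfseries Step 1] Compute the spaces $\cN_w$ for $|w|\le L$ and check \eqref{eq:trans}.
\item[\bfseries Step 2] Compute the least-norm maps $\Pi_{w,q}$ and check that $\theta<1$.
\item[\bfseries Step 3] Implement \eqref{eq:controller} with $\gamma=\frac{2LD}{1-\theta}\max_q\|A_q+\alpha I\|$.
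\end{itemize}
\end{alg}

We next give a condition under which the switching signal defeats every controller.

\begin{prop}\label{prop:obstruction}
Let $\tau>0$ and $0<\vartheta_1<\vartheta_2$. Let $\cY\subset\mathcal I\times\R^n$ be compact, and suppose that
\begin{itemize}
\item[\rm(i)] $B_q^\top y=0$ and $|y-\tau(A_q+\alpha I)^\top y|\le\vartheta_1$ for all $(q,y)\in\cY$;
\item[\rm(ii)] $W(x):=\max_{(q,y)\in\cY}|y^\top x|\ge\vartheta_2|x|$ for all $x\in\R^n$.
\end{itemize}
Then $\alpha^*<\alpha$.
\end{prop}
\begin{proof}
Choose $\lambda\in(\vartheta_1/\vartheta_2,1)$ and put $\eta=\tau^{-1}\big(1-\vartheta_1/(\lambda\vartheta_2)\big)>0$. Suppose that a causal controller attains the rate $\alpha-\eta/2$. Fix $x_0\ne0$ and write $\tilde x=e^{\alpha t}x$. Then, with $C'$ independent of the switching signal,
\begin{equation}\label{eq:apriori}
W(\tilde x(t))\le C'e^{\eta t/2}.
\end{equation}

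We construct a signal inductively, starting at $t_0=0$. At time $t_j$ choose $(q,y)\in\cY$ and a sign such that $\varphi=\pm y^\top\tilde x$ satisfies $\varphi(t_j)=W(\tilde x(t_j))$. Set $s=q$ on $[t_j,\infty)$. By causality this does not change $x$ on $[0,t_j]$. As long as $\varphi\ge\lambda W(\tilde x)$, conditions (i) and (ii) give, for any input,
\[
\dot\varphi=\pm y^\top(A_q+\alpha I)\tilde x\ge\frac{\varphi-\vartheta_1|\tilde x|}{\tau}\ge\eta\varphi.
\]
By \eqref{eq:apriori} this cannot last forever. Let $t_{j+1}>t_j$ be the first time at which $\varphi=\lambda W(\tilde x)$. Then
\[
W(\tilde x(t_{j+1}))\ge\lambda^{-1}e^{\eta(t_{j+1}-t_j)}W(\tilde x(t_j)).
\]
After $j$ steps we have a signal with finitely many jumps and $W(\tilde x(t_j))\ge\lambda^{-j}e^{\eta t_j}W(x_0)$. This contradicts \eqref{eq:apriori} for large $j$. Hence $\alpha^*\le\alpha-\eta/2$.
\end{proof}

\section{Characterization of the stabilizability threshold}\label{sec:threshold}
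Assumption~\ref{ass} is in force from now on. For $0<\beta\le1$ define
\[
R(\beta)=\log(1+\beta)-\tfrac12\beta(1-\beta),\qquad a(\beta)=(1-\beta)\sqrt{1+1/\beta}.
\]
On this interval $R$ increases strictly from $0$ to $\log2$, and $a$ decreases strictly from $\infty$ to $0$. We first estimate the effect of one new mode.

\begin{lemma}\label{lem:moment}
Let $k=o(n)$. Fix $L$ and $\beta\in(0,1)$, and put $\alpha=a(\beta)$ and $p=\beta n$. Let $X\subseteq\R^n$ be a deterministic subspace of dimension $d\ge n-Lk$, and let $q\in\mathcal I$. For large $n$, almost surely,
\[
X\subseteq(X\cap\cN_q)+\im B_q.
\]
For $x\in X$, the point $\Pi x$ of least norm in $(x+\im B_q)\cap X\cap\cN_q$ satisfies
\[
\Ex|\Pi x|^p\le e^{-nR(\beta)+o(n)}|x|^p,
\]
where $o(n)$ is uniform in $X$ and $x$.
\end{lemma}
\begin{proof}
We drop the index $q$ and take $|x|=1$. The space $U=X\cap\im B$ almost surely has dimension $d-k$. By orthogonal invariance it is uniformly distributed in $X$. Let $x'$ be the component of $x$ orthogonal to $U$, so that $(x+\im B)\cap X=x'+U$. For $v\in U$ we have $Ev=0$. Thus $x'+v\in\cN$ if and only if
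\[
Gv=-|x'|\,b,\qquad\text{where}\quad G=EA|_U,\quad b=\frac{EAx'+\alpha Ex'}{|x'|}.
\]

Condition on $E$. In an orthonormal basis of $U$, the map $G$ is a Gaussian $k\times(d-k)$ matrix. It is almost surely surjective once $d\ge2k$, which proves the inclusion. Since $x'\perp U$, the vector $b$ is independent of $G$. It is normal with covariance $I/n$, and its mean has length at most $\alpha$. By (P2),
\[
|\Pi x|^2=|x'|^2\big(1+|G^+b|^2\big)=|x'|^2\,\frac{\mu^2+|b|^2}{\mu^2},
\]
where $n\mu^2$ has the law $\chi^2_\nu$ with $\nu=d-2k+1$ and is independent of $b$.

The inequality $t\le e^{t-1}$ with $t=\beta(\mu^2+|b|^2)$ separates the variables:
\begin{equation}\label{eq:split}
|\Pi x|^p\le(e\beta)^{-p/2}\cdot|x'|^p\cdot e^{n\beta^2|b|^2/2}\cdot\mu^{-p}e^{n\beta^2\mu^2/2}.
\end{equation}
For large $n$ we have $\nu>p$. Integrating the normal and $\chi^2$ densities, and using (P1), we obtain
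\begin{align*}
\Ex\big[e^{n\beta^2|b|^2/2}\,\big|\,E\big]&\le(1-\beta^2)^{-k/2}\exp\frac{n\beta^2\alpha^2}{2(1-\beta^2)},\\
\Ex\big[\mu^{-p}e^{n\beta^2\mu^2/2}\,\big|\,E\big]&=\Big(\frac n2\Big)^{p/2}\frac{\Gamma(\frac{\nu-p}2)}{\Gamma(\frac\nu2)}(1-\beta^2)^{-(\nu-p)/2},\\
\Ex|x'|^p&=\frac{\Gamma(\frac{k+p}2)\Gamma(\frac d2)}{\Gamma(\frac k2)\Gamma(\frac{d+p}2)}.
\end{align*}
Now use $\log\Gamma(z)=z\log z-z+O(\log n)$ for $\frac12\le z\le n$. The terms of order larger than $n$ cancel exactly. Since $k/n\to0$ and $d/n\to1$, the logarithms of the three right-hand sides, multiplied by $2/n$, converge to
\[
\beta(1-\beta),\qquad\beta-(1-\beta)\log(1+\beta),\qquad\beta\log\beta-(1+\beta)\log(1+\beta).
\]
The first factor of \eqref{eq:split} contributes $-\beta-\beta\log\beta$. The sum of the four terms is $-2R(\beta)$.
\end{proof}

Because a word has no repeated mode, this estimate can be multiplied along it.

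\begin{prop}\label{prop:lower}
Let $k=o(n)$, $0<\beta<1$ and $0<\varepsilon<R(\beta)$, and put $L=\lceil7/\varepsilon\rceil$. If $L\le N\le e^{n(R(\beta)-\varepsilon)}$, then w.h.p.\ the subsystems are successively rectifiable at rate $a(\beta)$ with depth $L$, with $\theta\le\frac12$ and $D\le11^{1/\beta}$.
\end{prop}
\begin{proof}
The space $\cN_w$ has dimension at least $n-|w|k$. Both $\cN_w$ and $T_w$ depend only on the modes in $w$, so they are independent of any mode $q\notin w$. Apply Lemma~\ref{lem:moment} conditionally on the modes in $w$, with $X=\cN_w$. For large $n$ we obtain \eqref{eq:trans} almost surely and, by induction on $|w|$,
\[
\Ex|T_wx|^p\le e^{-|w|n(R(\beta)-\varepsilon/2)}|x|^p,\qquad p=\beta n.
\]
Use a $\frac12$-net from (P4) and sum over the at most $N^j$ words of length $j$. This gives
\[
\Ex\sum_{|w|=j}\|T_w\|^p\le2^p5^ne^{-jn\varepsilon/2}\le10^ne^{-jn\varepsilon/2},\qquad1\le j\le L.
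\]
Markov's inequality yields
\[
\Prob(\theta>\tfrac12)\le20^ne^{-7n/2},\qquad\Prob(D>11^{1/\beta})\le L(10/11)^n.
\]
Both bounds tend to zero.
\end{proof}

The obstruction appears at the same exponent, and it needs no restriction on $k$.

\begin{prop}\label{prop:upper}
Let $1\le k\le n-1$, $0<\beta\le1$ and $\varepsilon>0$. If $N\ge e^{n(R(\beta)+\varepsilon)}$, then w.h.p.\ $\alpha^*<a(\beta)$.
\end{prop}
\begin{proof}
Put $\alpha=a(\beta)$ and let $y_q^\top$ be the first row of $E_q$. Write
\[
(A_q+\alpha I)^\top y_q=b_qy_q+h_q,\qquad h_q\perp y_q.
\]
Then $y_q$, $b_q$ and $|h_q|$ are independent. The vector $y_q$ is uniform on the sphere, $b_q$ is normal with mean $\alpha$ and variance $1/n$, and $n|h_q|^2$ has the law $\chi^2_{n-1}$. Set
\[
\tau=\sqrt{\frac{\beta}{1+\beta}},\qquad \bar b=\frac1{\sqrt{\beta(1+\beta)}},\qquad\bar\mu=\frac1{\sqrt{1+\beta}}.
\]
Note that $(1-\tau\bar b)^2+\tau^2\bar\mu^2=\tau^2$ and $(\bar b-\alpha)^2=\beta^3/(1+\beta)$.

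For small $\delta>0$, call $q$ \emph{critical} if $|b_q-\bar b|\le\delta$ and $\big||h_q|-\bar\mu\big|\le\delta$. Every critical mode satisfies
\[
|y_q-\tau(A_q+\alpha I)^\top y_q|=\sqrt{(1-\tau b_q)^2+\tau^2|h_q|^2}\le\tau+2\delta.
\]
Fix a unit vector $x$. From the normal, $\chi^2$ and spherical densities, the probability that $q$ is critical and $y_q^\top x\ge\tau+4\delta$ is at least
\[
\exp\Big(-\frac n2\Big[(\bar b-\alpha)^2+\bar\mu^2-1-\log\bar\mu^2-\log\big(1-(\tau+4\delta)^2\big)\Big]-o(n)\Big).
\]
At $\delta=0$ the square bracket equals $\frac{\beta^3-\beta}{1+\beta}+2\log(1+\beta)=2R(\beta)$. So we can fix $\delta$ such that the probability is at least $e^{-n(R(\beta)+\varepsilon/2)}$ for large $n$.

The modes are independent. Hence, outside an event of probability at most $(1+2/\delta)^n\exp(-e^{n\varepsilon/2})$, every point $x$ of a $\delta$-net has a critical $q$ with $y_q^\top x\ge\tau+4\delta$. Every unit vector $x$ then has a critical $q$ with $y_q^\top x\ge\tau+3\delta$. Apply Proposition~\ref{prop:obstruction} to $\cY=\{(q,y_q):q\text{ critical}\}$ with $\vartheta_1=\tau+2\delta$ and $\vartheta_2=\tau+3\delta$.
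\end{proof}

The two propositions combine to give the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold with $1\le k=o(n)$, and fix $0<\varepsilon<1$.
\begin{itemize}
\item[\rm(a)] If $N\le(2-\varepsilon)^n$, then w.h.p.\ the system \eqref{eq:sys} is stabilizable by linear feedback \eqref{eq:lin}.
\item[\rm(b)] If $N\ge(2+\varepsilon)^n$, then w.h.p.\ $\alpha^*<0$. In particular, no causal controller stabilizes the system.
\item[\rm(c)] If $\frac1n\log N\to R(\beta)$ with $0<\beta<1$, then
\[
\alpha^*\to(1-\beta)\sqrt{1+1/\beta}\qquad\text{in probability.}
\]
Every fixed smaller rate is attained w.h.p.\ by linear feedback, with an overshoot that does not depend on $n$.
\item[\rm(d)] If $k=1$, then the stabilization in {\rm(a)} and the rates in {\rm(c)} are also achieved w.h.p.\ by static linear feedback.
\end{itemize}
\end{theorem}
\begin{proof}
In Proposition~\ref{prop:lower} the condition $N\ge L$ is harmless, since we may append independent modes and never activate them.

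For (a), choose $\beta<1$ with $R(\beta)>\log(2-\varepsilon)$. Then $a(\beta)>0$, and Proposition~\ref{prop:lower} and Theorem~\ref{thm:design}(a) apply. Part (b) is Proposition~\ref{prop:upper} with $\beta=1$.

For (c), let $0<\beta_1<\beta<\beta_2<1$. Proposition~\ref{prop:upper} gives $\alpha^*<a(\beta_1)$ w.h.p. By Proposition~\ref{prop:lower} and Theorem~\ref{thm:design}(a), w.h.p.\ the rate $a(\beta_2)$ is attained with overshoot $4L\cdot11^{1/\beta_2}$, where $L$ depends only on $\beta$ and $\beta_2$. Now let $\beta_1$ and $\beta_2$ tend to $\beta$.

For (d), use Theorem~\ref{thm:design}(b) in the same arguments.
\end{proof}

\begin{ex}
Take $\beta=\frac12$ and $N=\lfloor(\frac32e^{-1/8})^n\rfloor$, where $\frac32e^{-1/8}\approx1.32$. The optimal decay rate then converges to $\sqrt3/2$. The limit is the same whether each subsystem lacks one input or $\lfloor n/\log n\rfloor$ inputs.
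\end{ex}

\begin{remark}
For $\beta=1$ the proof of Proposition~\ref{prop:upper} explains the number $2^n$. A fraction of about $2^{-n/2}$ of the modes is critical. It takes about $2^{n/2}$ random unit vectors for their convex hull to contain the ball of radius $1/\sqrt2$. At this radius Elekes' volume bound for convex hulls \cite{Ele86} is sharp on the exponential scale, and his argument suggested that the obstruction is the only one.
\end{remark}

\section{Construction of static feedback}\label{sec:static}
The controller of Theorem~\ref{thm:design}(a) has high order. A much simpler design still handles exponentially many modes. Let $\Pi_q=\Pi_{\emptyset,q}$. This is a projection with kernel $\im B_q$ onto a $k$-dimensional subspace $Z_q\subseteq\cN_q$. Suppose that
\begin{equation}\label{eq:pair}
\big\|\Pi_r|_{Z_q}\big\|<1\qquad\text{for all }r\ne q.
\end{equation}
In a sequence $x_j=\Pi_{q_j}x_{j-1}$, repeating a mode does nothing and each change of mode contracts by a fixed factor. So Corollary~\ref{cor:static} applies with $J_q=\Pi_q$. Condition \eqref{eq:pair} involves only pairs of subsystems. Apart from the common gain $\gamma$, each $F_q$ in \eqref{eq:F} is computed from $(A_q,B_q)$ and $\alpha$ alone.

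\begin{theorem}\label{thm:static}
Under Assumption~\ref{ass}, in each of the following cases, w.h.p.\ the static feedback \eqref{eq:F} with $J_q=\Pi_q$ attains the rate $\alpha$ for all sufficiently large $\gamma$.
\begin{itemize}
\item[\rm(a)] $k=o(n)$, $\alpha=a(\beta)$ and $N\le e^{n(R(\beta)/2-\varepsilon)}$, for fixed $0<\beta<1$ and $\varepsilon>0$.
\item[\rm(b)] $k\le\kappa n$ with fixed $\kappa<1/10$, and $N\le e^{cn}$, for suitable $\alpha,c>0$ that depend only on $\kappa$.
\end{itemize}
In particular, for $k=o(n)$ static linear feedback stabilizes the system w.h.p.\ if $N\le(\sqrt2-\varepsilon)^n$.
\end{theorem}
\begin{proof}
We verify \eqref{eq:pair} by a union bound over fewer than $N^2$ pairs.

(a) Condition on mode $q$. Apply Lemma~\ref{lem:moment}, with $X=\R^n$, to mode $r$ and to the points of a $\delta$-net of the unit sphere of $Z_q$. Then \eqref{eq:pair} fails for this pair with probability at most
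\[
(1+2/\delta)^k(1-\delta)^{-n}e^{-nR(\beta)+o(n)}\le e^{-n(R(\beta)-\varepsilon)}
\]
for small $\delta$ and large $n$. This suffices. The last assertion follows by taking $\beta$ close to $1$.

(b) Use orthonormal coordinates $x=(x_1,x_2)$, where $x_1=E_rx$ and $x_2$ is the component in $\im B_r$. Then $E_rA_r=[G_1\ \ G_2]$ is Gaussian and
\[
\Pi_rx=\big(x_1,\,-G_2^+(G_1+\alpha I)x_1\big).
\]
By orthogonal invariance $Z_q$ is uniformly distributed, and it is independent of mode $r$. We may therefore write $Z_q=\{(G_3v,G_4v):v\in\R^k\}$ with independent Gaussian $G_3\in\R^{k\times k}$ and $G_4\in\R^{(n-k)\times k}$.

Since $\kappa<1/10$, there is $\alpha>0$ with
\[
2\sqrt\kappa+2\alpha<\sigma:=\sqrt{1-\kappa}-\sqrt\kappa-\alpha.
\]
By (P3), with probability at least $1-4e^{-n\alpha^2/2}$ we have $\|G_1\|,\|G_3\|\le2\sqrt\kappa+\alpha$, and the $k$-th singular values of $G_2$ and $G_4$ are at least $\sigma$. Then $\|G_2^+(G_1+\alpha I)\|<1$, and $|x_1|<|x_2|$ for nonzero $x\in Z_q$. Hence $|\Pi_rx|^2\le2|x_1|^2<|x|^2$. Take $c=\alpha^2/5$.
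\end{proof}

\section{A note on quadratic Lyapunov functions and on few inputs}\label{sec:note}
We show that quadratic Lyapunov functions cannot give these results, and that some lower bound on the number of inputs is needed. Both proofs use a standard concentration argument.

\begin{lemma}\label{lem:rot}
Let $M_1,\dots,M_N$ be independent symmetric random $n\times n$ matrices whose laws are invariant under orthogonal conjugation. With probability at least $1-2e^{-n}$,
\[
\Big\|\sum_q\Big(M_q-\frac{\tr M_q}{n}I\Big)\Big\|\le64\sigma,\qquad
\sigma:=\Big(\frac1n\sum_q\|M_q\|_F^2\Big)^{1/2}+\max_q\|M_q\|.
\]
\end{lemma}
\begin{proof}
Replace $M_q$ by $O_q^\top M_qO_q$, with independent uniformly distributed orthogonal $O_q$, and condition on the $M_q$. We may assume $\sigma>0$. Let $M_q^0$ be the traceless part of $M_q$, and fix a unit vector $x$. Then $v_q=O_qx$ is distributed as $g/|g|$ for a standard normal vector $g$. For $|\lambda|=n/(8\sigma)$ we have $\|2\lambda M_q^0/n\|\le\frac12$. Jensen's inequality in $|g|^2$ gives
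\[
\Ex e^{\lambda v_q^\top M_q^0v_q}\le\Ex e^{\lambda g^\top M_q^0g/n}=\det(I-2\lambda M_q^0/n)^{-1/2}\le e^{2\lambda^2\|M_q\|_F^2/n^2}.
\]
The product over $q$ is at most $e^{n/32}$. So $|\sum_qv_q^\top M_q^0v_q|>32\sigma$ has probability at most $2e^{-4n+n/32}$. A union bound over a $\frac14$-net with at most $9^n$ points and (P4) finish the proof.
\end{proof}

\begin{prop}\label{prop:quad}
There is an absolute constant $c_0$ with the following property. Under Assumption~\ref{ass}, if $1\le k\le n-1$ and $N\ge c_0(n/k)^2$, then w.h.p.\ no static or dynamic linear feedback gives the closed-loop subsystems a common quadratic Lyapunov function.
\end{prop}
\begin{proof}
Put $\kappa=k/n$. By discarding modes, assume $N=\lceil c_0/\kappa^2\rceil$. Suppose that $P\succ0$ is a common Lyapunov matrix for the state $(x,\xi)$, and let $Q\succ0$ be the leading $n\times n$ block of $P^{-1}$. Since $E_qB_q=0$, the Lyapunov inequalities imply
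\[
E_q(A_qQ+QA_q^\top)E_q^\top\preceq0\qquad\text{for all }q.
\]
Let $S_q=E_q(A_q+A_q^\top)E_q^\top$. Let $P_q$ be the orthogonal projection onto the image under $E_q^\top$ of the positive spectral subspace of $S_q$. Put $M_q=P_qA_q+A_q^\top P_q$. Then $\tr(QM_q)\le0$ for all $q$. It is therefore enough to show that $\sum_qM_q\succ0$ w.h.p.

The trace of $M_q$ is the sum of the positive eigenvalues of $S_q$. The matrix $S_q$ has the same law as $-S_q$, and
\[
\Ex\tr S_q^2=\frac{2k(k+1)}{n},\qquad\Ex\tr S_q^4=\frac{4(2k^3+5k^2+5k)}{n^2}.
\]
H\"older's inequality gives
\[
\Ex\tr M_q=\frac12\Ex\tr|S_q|\ge\frac{(\Ex\tr S_q^2)^{3/2}}{2(\Ex\tr S_q^4)^{1/2}}\ge\frac{n\kappa^{3/2}}5.
\]
Moreover, $\tr M_q$ is a $2\sqrt k$-Lipschitz function of the Gaussian matrix $E_qA_qE_q^\top$ in the Frobenius norm. By the Gaussian Poincar\'e inequality its variance is at most $4k/n$. Chebyshev's inequality now gives $\frac1n\sum_q\tr M_q\ge N\kappa^{3/2}/10$, except with probability at most $400/(Nk^2)\le400/(c_0n^2)$.

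By (P3), w.h.p.\ $\|A_q\|\le3$ for all $q$. Then $\|M_q\|\le6$ and $\|M_q\|_F\le6\sqrt k$. For $c_0\ge1$, the quantity $\sigma$ in Lemma~\ref{lem:rot} is thus at most $12\sqrt{N\kappa}$. Hence w.h.p.
\[
\sum_qM_q\succeq\sqrt{N\kappa}\,\big(\tfrac1{10}\kappa\sqrt N-768\big)I,
\]
which is positive definite for large $c_0$.
\end{proof}

Simultaneously triangular Hurwitz matrices have a common quadratic Lyapunov function \cite{MMK97,SN98}. So Proposition~\ref{prop:quad} also limits the designs of \cite{HB13,Hai16,HGW23}, however the eigenvalues are chosen. For $k=\lfloor n/20\rfloor$, say, all these designs fail beyond a bounded number of modes, while Theorem~\ref{thm:static}(b) handles exponentially many.

\begin{prop}\label{prop:few}
Let Assumption~\ref{ass} hold with $k/n\to\kappa>3/4$. There is $N_0$, depending only on $\kappa$, such that $\alpha^*<0$ w.h.p.\ whenever $N\ge N_0$.
\end{prop}
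\begin{proof}
Fix $0<\delta<\kappa-\frac34$ and put
\[
H_q=E_q(I-A_q),\qquad M_q=E_q^\top(H_qH_q^\top+\delta I)^{-1}E_q.
\]
The matrix $H_q$ is the sum of a matrix with orthonormal rows and an independent Gaussian matrix. By the theorem of Dozier and Silverstein \cite{DS07}, the empirical eigenvalue distribution of $H_qH_q^\top$ converges to a deterministic law whose Stieltjes transform $m=m(z)$ satisfies
\[
\frac1m=\frac1{1+\kappa m}-(1+\kappa m)z+1-\kappa.
\]
By continuity this also holds at $z=-\delta$. So $\frac1n\tr M_q\to v:=\kappa m(-\delta)>0$ in probability, where
\[
\kappa=\frac v{1+v}+\delta v(1+v)+(1-\kappa)v.
\]
If $v\le1$, this would give $\kappa\le\frac34+\delta$. Hence $v>1$.

Fix $\vartheta_2\in(1,\sqrt v)$. Since $\|M_q\|\le1/\delta$, Lemma~\ref{lem:rot} shows that $\frac1{N_0}\sum_{q\le N_0}M_q\succeq\vartheta_2^2I$ w.h.p.\ for a sufficiently large constant $N_0$. Let
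\[
\cY=\{(q,E_q^\top f):q\le N_0,\ f^\top(H_qH_q^\top+\delta I)f\le1\}.
\]
For $(q,y)\in\cY$ we have $|y-A_q^\top y|=|H_q^\top f|\le1$. Also $W(x)^2=\max_{q\le N_0}x^\top M_qx\ge\vartheta_2^2|x|^2$. Apply Proposition~\ref{prop:obstruction} with $\alpha=0$ and $\tau=\vartheta_1=1$.
\end{proof}

\section{Conclusion}
For independent Gaussian subsystems with $n-k$ inputs and $1\le k=o(n)$, stabilizability under arbitrary switching is lost at $2^{n+o(n)}$ subsystems. Below this threshold the optimal decay rate has an explicit limit. Common eigenvector assignment, which covers only $Nk<n$ generically when applied to all subsystems at once with prescribed eigenvalues, becomes asymptotically optimal among all causal controllers when applied successively to the recently active ones.

Two questions remain open. For $k\ge2$ we do not know whether static linear feedback reaches the threshold; Theorem~\ref{thm:static}(a) gives half of its exponent. For $k/n\to\kappa>0$ we have not found the sharp threshold. The number of stabilizable subsystems is exponential for $\kappa<1/10$ and bounded for $\kappa>3/4$, and the location of the transition is unknown.

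\end{document}
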